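# AdaSGDMax: Minibatch noise closes the gap in learning-rate robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Wiens (2020) showed that AdaSGDMax converges for every learning rate unless its step size tends to $2/\lambda_{\max}$. Their theorem concerns deterministic strongly convex quadratics, assumes bounded gradients and excludes momentum. We prove a necessary and sufficient condition for convergence on all interpolating convex quadratic problems, with stochastic gradients, any momentum and no boundedness assumption. On consistent least squares problems of rank at least two, minibatch sampling with positive momentum removes the exception entirely: the last iterate converges linearly, almost surely, for every learning rate and every initialization. The same holds for coordinate-wise AMSGrad when the design matrix has no zero entries. Without noise and momentum, in contrast, the exception occurs for an open set of initializations.

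## 1 Introduction

Adaptive methods are valued for tolerating a poorly chosen learning rate. To explain this, Wang and Wiens (2020) studied AdaSGDMax, a version of AMSGrad (Reddi et al., 2018) with one global step size $\eta_t$. Their Theorem 3.1 gives convergence for all learning rates, except when $\eta_t\to2/\lambda_{\max}$. It does not cover minibatches or momentum, both of which are used in practice. It also does not say how often the exception occurs.

This paper addresses both questions. Our contributions are as follows.

- We characterize exactly when stochastic AdaSGDMax with momentum converges on an interpolating quadratic problem. Failure requires an algebraic degeneracy of the Hessians, which minibatch least squares of rank at least two with positive momentum never has.
- We extend convergence at every learning rate to block-wise and coordinate-wise adaptation, under a nondegeneracy condition on the data.
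- We show that, in the setting of Wang and Wiens, the exception persists under small changes of the initialization. Random initialization therefore cannot replace gradient noise.

| | Wang and Wiens, Theorem 3.1 | This paper |
|---|---|---|
| Gradients | deterministic | deterministic or stochastic |
| Momentum | $\beta_1=0$ | any $\beta_1\in[0,1)$ |
| Hessian | positive definite | positive semidefinite |
| Bounded gradients | assumed | proved |
| Exceptional case | left open | characterized; absent in Corollary 3.1.2 |

Section 2 gives the setup and related work. Section 3 states the results, and Section 4 discusses their mechanism and scope. The proofs are in Appendices A and B.

## 2 Preliminaries and Background

**Problem setup.** We minimize $\sum_{i=1}^n\pi_if_i$ over $\mathbb R^d$, where the $\pi_i>0$ sum to one and
$$f_i(\theta)=\tfrac12(\theta-\theta^*)^\top H_i(\theta-\theta^*),\qquad H_i\succeq0 .$$
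The losses share the minimizer $\theta^*$, a property called interpolation. The indices $i_1,i_2,\dots$ are independent with law $\pi$, and $g_t=\nabla f_{i_t}(\theta_t)$. An index may stand for a minibatch. The case $n=1$ is the deterministic problem.

Let $\bar H=\sum_i\pi_iH_i$, let $\mathcal R$ be its range, and let $P$ be the orthogonal projection onto $\mathcal R$. Put $e_t=P(\theta_t-\theta^*)$. Then $g_t=H_{i_t}e_t\in\mathcal R$, and $\|e_t\|$ is the distance to the set of minimizers. The initial point $\theta_1$ is fixed, with $e_1\ne0$. We say that $\theta_t$ converges *linearly* if $\|\theta_t-\theta_\infty\|\le C\rho^t$ for some $C<\infty$ and $\rho<1$, which may depend on the run.

**Optimization algorithms.** Fix $\eta>0$, $\beta_1,\beta_2\in[0,1)$, $\epsilon\ge0$, and a partition of the coordinates into blocks $B$. Starting from $m_0=0$ and $v_{0,B}=\hat v_{0,B}=0$, set
$$
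\begin{aligned}
m_t&=\beta_1m_{t-1}+g_t, & v_{t,B}&=\beta_2v_{t-1,B}+(1-\beta_2)\|g_{t,B}\|^2,\\
\hat v_{t,B}&=\max\Big\{\hat v_{t-1,B},\frac{v_{t,B}}{1-\beta_2^t}\Big\}, & \eta_{t,B}&=\frac{\eta}{\sqrt{\hat v_{t,B}/|B|}+\epsilon},
\end{aligned}
$$
and $\theta_{t+1}=\theta_t-D_tm_t$, where $D_t$ is diagonal with entry $\eta_{t,B}$ on block $B$. If a denominator vanishes, then $m_{t,B}=0$ and we set $\eta_{t,B}=1$.

One block gives *AdaSGDMax*, whose step size we write as $\eta_t$. Singleton blocks give *AMSGrad*, with the usual factor $1-\beta_1$ absorbed into $\eta$. Theorems 3.1 and 3.2 and their proofs also hold without the bias correction $1-\beta_2^t$.

**Convergence properties.** Vaswani et al. (2020) prove an $O(1/T)$ rate for averaged AMSGrad under interpolation. They assume bounded iterates and preconditioners, and tie the learning rate to the smoothness constant. Yang et al. (2023) prove untuned convergence of the deterministic norm version with a decaying learning rate, and observe that a constant rate may fail.

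The closest stochastic result we know is due to Xie et al. (2020). They show that AdaGrad-Norm without momentum is robust to its hyperparameters on strongly convex interpolating problems. Their argument relies on a sum of squared gradients that keeps growing until the step size is safe or the error is small. A running maximum need not grow in this way. All three works treat broader classes of losses than we do. **Here the learning rate is constant and arbitrary, and the step size need never enter the range covered by a descent argument.**

**The stability threshold.** With a fixed step size, momentum is stable along curvature $\lambda$ for steps below $2(1+\beta_1)/\lambda$ (Polyak, 1964). Cohen et al. (2022) observed adaptive methods operating near this threshold. Fong and Yang (2026) analyze the resulting two-cycles and sign alternation for full-batch Adam. **We identify when a run with a running maximum can remain trapped at the threshold.**

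**Borrowed tools.** Lemma A.1 uses the shifted iterate of momentum analyses (Ghadimi et al., 2015) and the telescoping of monotone step sizes (Chen et al., 2019). The last step of Lemma A.2 is a form of a theorem of Protasov and Voynov (2017) on semigroups with constant spectral radius. Lemma A.3 combines the norm of Rota and Strang (1960) with the classical idea of an indefinite Lyapunov function. The last step of Lemma A.5 is a special case of a lemma of Bougerol and Picard (1992). We prove the versions we need.

## 3 Robustness of AdaSGDMax

For $\lambda>0$, define the *resonant subspace* $E_\lambda\subseteq\mathcal R$ as follows.

- If $\beta_1>0$, then $E_\lambda=\{u: H_iu=\lambda u\text{ for all }i\}$.
- If $\beta_1=0$, then $E_\lambda$ is the largest subspace of $\mathcal R$ that is invariant under all $H_i$ and on which $H_i^2=\lambda H_i$ for all $i$.

If $E_\lambda\neq\{0\}$, then $\lambda$ is an eigenvalue of some $H_i$, so there are finitely many such $\lambda$. Let $\Lambda$ be the largest $\lambda$ for which $e_1$ is not orthogonal to $E_\lambda$. Set $\Lambda=0$ if there is none.

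**Theorem 3.1 (An exact convergence criterion for AdaSGDMax).** *For every $\eta>0$, $\beta_1,\beta_2\in[0,1)$, $\epsilon\geq0$ and $\theta_1$, the following hold almost surely.*

1. *The iterates are bounded, and $\eta_t\to\eta_\infty>0$ with $\eta_\infty\Lambda\le2(1+\beta_1)$.*
2. *If $\eta_\infty\Lambda<2(1+\beta_1)$, then $\eta_t$ is eventually constant and $\theta_t$ converges linearly to the minimizer nearest to $\theta_1$.*
3. *If $\eta_\infty\Lambda=2(1+\beta_1)$, then $\inf_t\|e_t\|>0$.*

**Corollary 3.1.1.** *For $n=1$, AdaSGDMax converges to a minimizer if and only if $\lim_t\eta_t\ne2(1+\beta_1)/\Lambda$. Here $\Lambda$ is the largest eigenvalue along which the initial error is nonzero.*

Taking $\beta_1=0$ recovers the theorem of Wang and Wiens, whose proof uses the same convention for $\lambda_{\max}$. Noise gives a stronger conclusion.

**Corollary 3.1.2.** *Let $X\theta=y$ be consistent, with $\operatorname{rank}X\ge2$. Minimize the squared loss using independent uniform minibatches of any fixed size smaller than the number of rows. For every $\eta>0$, $\beta_1\in(0,1)$, $\beta_2\in[0,1)$ and $\theta_1$, AdaSGDMax almost surely converges linearly to the solution nearest to $\theta_1$.*

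*For batch size one, this also holds at $\beta_1=0$, unless some nonempty set of nonzero rows of equal length is orthogonal to all the remaining rows.*

In particular, a run started at zero converges to the minimum norm solution. The next result shows that robustness does not depend on using a single step size.

**Theorem 3.2 (Block-wise adaptation and AMSGrad).** *Let $\beta_1\in(0,1)$, and use any partition into blocks. Suppose that for every nonzero $u\in\mathcal R$:*

- *(N) the vectors $H_1u,\dots,H_nu$ are not all equal;*
- *(V) for each block $B$, some $i$ has $(H_iu)_B\ne0$.*

*Then for every $\eta$, $\beta_2$, $\epsilon$ and $\theta_1$, almost surely $D_t$ is eventually constant and $\theta_t$ converges linearly to a minimizer. Both conditions hold for every partition in the setting of Corollary 3.1.2, provided $X$ has no zero entries.*

Because the deterministic exception is an equality, one might expect it to occur only on a set of measure zero. This is false.

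**Theorem 3.3 (Without noise, the exception occurs on an open set).** *Let $\beta_1=\epsilon=0$ and $\beta_2\in(0,1)$. There is $\mu_0>0$ with the following property. For $n=1$, $H_1=\operatorname{diag}(1,\mu)$ with $0<\mu<\mu_0$, and every $\eta>0$, there is a nonempty open set of initial points from which $\eta_t$ decreases strictly to $2=2/\lambda_{\max}$ and AdaSGDMax does not converge.*

## 4 Lessons from stochastic quadratic loss

### 4.1 When noise helps

Freeze the step size at its limiting value. Outside the resonant case, the state space splits into two kinds of subspaces. In the first kind, no sequence of minibatches increases a suitable norm, and some sequence decreases it. In the second kind, every nonzero state is amplified by some sequence, so a high enough moment grows in expectation.

The difference of these moments has strictly positive drift away from zero, and this survives small changes of the step size. A bounded run cannot accumulate drift forever, so it must tend to zero. The argument never needs to locate the limiting step size.

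### 4.2 When convergence fails

**Interpolation cannot be dropped.** Suppose the iterates converge on a finite family of convex quadratics. The gradients are then bounded, so the step sizes have positive limits. Hence $m_t\to0$ and $g_t=m_t-\beta_1m_{t-1}\to0$. Almost surely every index is sampled infinitely often, so the limit minimizes every $f_i$.

**Smoothness and strong convexity cannot replace quadratic loss.** Let $d=1$ and
$$f_i'(\theta)=h_i\big(\theta+\max\{-1,\min\{\theta,1\}\}\big),\qquad h_1=1,\quad h_2=1.1 .$$
Take $\beta_1=\epsilon=0$, $\theta_1=10$ and $\eta\in[13,18]$. If $1\le|\theta_s|\le10$ for all $s\le t$, then $\sqrt{\hat v_t}\in[11,12.1]$, so $a=\eta_th_{i_t}\in[1,1.8]$. Thus $|\theta_{t+1}|=(a-1)|\theta_t|+a\in[1,10]$. By induction, no run approaches the minimizer.

## 5 Conclusion

On interpolating quadratics, AdaSGDMax converges linearly unless its step size settles at the stability threshold of a resonant subspace. This can happen on an open set with exact gradients. It almost surely does not happen for minibatch least squares of rank at least two with positive momentum.

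The analysis has limitations. The constants in the linear rate are random and not explicit, so we do not claim that all learning rates are equally fast. For AMSGrad, condition (V) excludes some sparse designs. It is used only to prove boundedness, and we do not know whether it is necessary. Theorem 3.3 is proved only without momentum.

## A Properties of the iteration

Write $b=\beta_1$, $\pi_*=\min_i\pi_i$ and $\mathcal F_t=\sigma(i_1,\dots,i_t)$. The operator $K_t=PD_t|_{\mathcal R}$ is positive definite on $\mathcal R$, and $e_{t+1}=e_t-K_tm_t$. From the definitions,
$$(1-\beta_2)\max_{s\le t}\|g_{s,B}\|^2\le\hat v_{t,B}\le\max_{s\le t}\|g_{s,B}\|^2.\tag{1}$$
Since $\|m_{t,B}\|\le(1-b)^{-1}\max_{s\le t}\|g_{s,B}\|$, it follows that
$$\|D_tm_t\|\le\Delta:=\frac{\eta\sqrt d}{(1-b)\sqrt{1-\beta_2}}.\tag{2}$$

### A.1 Boundedness

**Lemma A.1.** *Under (V), which always holds for one block, $S:=\sup_t\|e_t\|$ is almost surely finite.*

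*Proof.* Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\bar H$ on $\mathcal R$, and put $\Gamma=4\sqrt{\lambda_+/\lambda_-}$. Below, $r$ is large, and the positive constants $c,C$ do not depend on $r$ or $t$.

*Step 1: all step sizes become small.* Let $\tau$ be the first time that $\|e_t\|>r$. By (2), $\|e_\tau\|\le r+\Delta$. Since $e_t$ is $\mathcal F_{t-1}$-measurable, the event
$$\mathcal G=\{\tau<\infty,\ (i_\tau,\dots,i_{\tau+n-1})=(1,\dots,n)\}$$
has probability at least $\pi_*^n\,\mathbb P(S>r)$. We work on $\mathcal G$ and set $\sigma=\tau+n$. For large $r$, we have $\|e_t\|\le2r$ for all $t\le\sigma$.

By (V) and compactness, $\max_i\|(H_iu)_B\|\ge c\|u\|$ for all $B$ and all $u\in\mathcal R$. The error moves by at most $n\Delta$ during $[\tau,\sigma]$. Hence every block receives a gradient of norm at least $cr/2$ before time $\sigma$.

Let $\nu$ be the first $t\ge\sigma$ with $\|e_t\|>\Gamma r$. The matrices $D_t$ are nonincreasing from time $\sigma-1$ on. By (1), for $\sigma-1\le t<\nu$,
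$$(c/r)I\preceq D_t\preceq(C/r)I,\qquad\|m_t\|\le Cr.\tag{3}$$

*Step 2: a drift bound.* Put $\alpha=1/(1-b)$ and $y_t=e_t-\alpha bK_{t-1}m_{t-1}$. Then
$$y_{t+1}=e_t-\alpha K_tm_t=y_t-\alpha K_{t-1}g_t+\alpha(K_{t-1}-K_t)m_t.\tag{4}$$
Let $\sigma\le t<\nu$. We have $\mathbb E[g_t\mid\mathcal F_{t-1}]=\bar He_t$ and $\|e_t-y_t\|\le C\|m_{t-1}\|/r$. Writing $\|y\|_{\bar H}^2=y^\top\bar Hy$, expanding the square and using (3),
$$\mathbb E\big[\|y_t-\alpha K_{t-1}g_t\|_{\bar H}^2\mid\mathcal F_{t-1}\big]\le\|y_t\|_{\bar H}^2-\frac cr\|y_t\|^2+\frac C{r^2}\big(\|y_t\|^2+\|m_{t-1}\|^2\big).$$
By convexity,
$$\|m_t\|^2\le b\|m_{t-1}\|^2+\alpha\|g_t\|^2\le(b+Cr^{-2})\|m_{t-1}\|^2+C\|y_t\|^2.$$
The last term of (4) has norm at most $Cr\operatorname{tr}(D_{t-1}-D_t)$, and $\|y_{t+1}\|\le Cr$. So for large $r$, the quantity $U_t=\|y_t\|_{\bar H}^2+r^{-3/2}\|m_{t-1}\|^2$ satisfies
$$\mathbb E[U_{t+1}-U_t\mid\mathcal F_{t-1}]\le Cr^2\,\mathbb E[\operatorname{tr}(D_{t-1}-D_t)\mid\mathcal F_{t-1}].$$

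*Step 3: stopping.* The traces telescope, and $\operatorname{tr}D_{\sigma-1}\le C/r$. For every $k$, therefore,
$$\mathbb E[U_{(\sigma+k)\wedge\nu}\mid\mathcal F_{\sigma-1}]\le U_\sigma+Cr\le4\lambda_+r^2+C'r.$$
If $\nu<\infty$, then $U_\nu\ge\lambda_-(\Gamma r-\alpha\Delta)^2=16\lambda_+r^2-O(r)$. Thus $\mathbb P(\nu<\infty\mid\mathcal F_{\sigma-1})\le1/2$ on $\mathcal G$ for large $r$. Consequently
$$\mathbb P(S>\Gamma r)\le(1-\pi_*^n/2)\,\mathbb P(S>r).$$
Letting $r\to\infty$ gives $\mathbb P(S=\infty)=0$. ∎

### A.2 Frozen step sizes

Let $K$ be positive definite on $\mathcal R$. For $b>0$, use the state $z_t=(e_t,m_{t-1})$ and the maps
$$A_i(K)(e,m)=\big(e-K(bm+H_ie),\ bm+H_ie\big).$$
For $b=0$, use $z_t=e_t$ and $A_i(K)=I-KH_i$. In both cases $z_{t+1}=A_{i_t}(K_t)z_t$.

For a word $w=(w_1,\dots,w_k)$, possibly empty, write $A_w=A_{w_k}\cdots A_{w_1}$ and $\pi_w=\prod_j\pi_{w_j}$. The *orbit* of $z$ is the set of all $A_wz$. A subspace invariant under all the maps is *irreducible* if it has no proper nonzero invariant subspace.

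Put $G_i=K^{1/2}H_iK^{1/2}$. We call $K$ *resonant* if $E_{2(1+b)}$, defined with the $G_i$ in place of the $H_i$, is nonzero.

**Lemma A.2.** *If $K$ is not resonant, the state space is a direct sum of subspaces invariant under all $A_i(K)$, each of one of two types:*

- *(S) every orbit is bounded and has $0$ in its closure;*
- *(U) every nonzero vector has an unbounded orbit.*

*Moreover, each summand is irreducible, or all the maps agree on it.*

*Proof.* After the change of variables $(e,m)\mapsto(K^{-1/2}e,K^{1/2}m)$,
$$A_i=\begin{pmatrix}I-G_i&-bI\\G_i&bI\end{pmatrix}\quad(b>0),\qquad A_i=I-G_i\quad(b=0).$$
The $G_i$ are symmetric, so $\mathcal R$ is an orthogonal sum of subspaces $W$ that are irreducible for the $G_i$. We treat one such $W$. Vectors with bounded orbits form an invariant subspace. Hence a subspace that is irreducible for the $A_i$ either has type (U) or has only bounded orbits.

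**Case 1: $b=0$.** Here $W$ is irreducible for the $A_i$. Suppose its orbits are bounded. The $A_i$ are symmetric, so $\|A_i\|\le1$ on $W$. The subspace
$$W_0=\{u\in W:\|A_wu\|=\|u\|\text{ for all }w\}=\bigcap_w\ker\big((I-A_w^\top A_w)|_W\big)$$
is invariant. If $W_0=W$, then $A_i^2=I$, so $G_i^2=2G_i$ on $W$ and $K$ is resonant. Thus $W_0=\{0\}$. A point of least norm in an orbit closure belongs to $W_0$, so $W$ has type (S).

**Case 2: $b>0$ and all $G_i$ agree on $W$.** Then $\dim W=1$ and each $G_i$ acts as the same number $a$. We have $a>0$ because the $G_i$ have no common kernel in $\mathcal R$. The common map on $W\oplus W$ has characteristic polynomial $\zeta^2-(1+b-a)\zeta+b$.

Nonreal roots have modulus $\sqrt b<1$. The root $1$ requires $a=0$, and the root $-1$ requires the resonant value $a=2(1+b)$. So no root has modulus one, and the stable and unstable subspaces have types (S) and (U).

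**Case 3: $b>0$ and $G_i\ne G_j$ on $W$ for some $i,j$.** On $W\oplus W$, direct computation gives $\det A_k=b^{\dim W}$ for every $k$, and
$$A_k+bA_k^{-1}=(1+b)I-\operatorname{diag}(G_k,G_k),\qquad(A_i^{-1}A_j-I)(e,m)=\big(0,\ b^{-1}(G_j-G_i)e\big).$$

We first show that $W\oplus W$ is irreducible. Let $Z\ne\{0\}$ be an invariant subspace. It is also invariant under the inverses, and hence under every $\operatorname{diag}(G_k,G_k)$. Its projection onto the first factor is nonzero, since $A_k(0,m)=(-bm,bm)$. That projection is invariant under the $G_k$, so it equals $W$.

The second identity now shows that $\{m:(0,m)\in Z\}$ is nonzero. This subspace is also invariant under the $G_k$, so it equals $W$. Hence $Z=W\oplus W$.

Suppose now that all orbits in $W\oplus W$ are bounded, so the products $A_w$ are uniformly bounded there. Suppose also that the orbit closure $\Omega$ of some $z_0$ avoids $0$. We derive a contradiction.

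Define $\mathcal T(Q)=\sum_k\pi_kA_k^\top QA_k$. The Cesàro averages of $\mathcal T^t(I)$ are bounded. A subsequential limit $Q\succeq0$ satisfies $\mathcal T(Q)=Q$ and $z_0^\top Qz_0>0$. Its kernel is invariant, so $Q\succ0$.

Let $z$ maximize $z^\top Qz$ on the compact invariant set $\Omega$. Since $\mathcal T(Q)=Q$, every point $y$ of the orbit of $z$ is also a maximizer. So $a_t=(A_1^ty)^\top Q(A_1^ty)$ is constant for $t\ge0$.

The two-sided sequence $(a_{t+1}-a_t)_{t\in\mathbb Z}$ satisfies the linear recurrence given by the characteristic polynomial of $A_1\otimes A_1$. That polynomial has nonzero constant term, so the recurrence can be run backward, and $a_t$ is constant on $\mathbb Z$. Thus $A_1^{-t}y$ is bounded for $t\geq 0$.

These vectors $y$ span $W\oplus W$ by irreducibility, so $A_1^{-t}$ is bounded. This contradicts $\det A_1^{-t}=b^{-t\dim W}\to\infty$. ∎

**Lemma A.3.** *Let $K$ be nonresonant. There are an integer $N\geq1$, constants $q\ge1$ and $c>0$, a continuous function $\Phi$, and a bounded open neighborhood $\mathcal O$ of $K$ such that*
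$$\sum_{|w|=N}\pi_w\,\Phi\big(A_{w_N}(K_{w,N})\cdots A_{w_1}(K_{w,1})z\big)\ge\Phi(z)+c\|z\|^q\tag{5}$$
*for every $z$ and every choice of operators $K_{w,j}\in\mathcal O$.*

*Proof.* On a summand of type (S), use the norm $|z|=\sup_w\|A_wz\|$, in which every $A_i$ is nonexpansive. Each unit vector is sent to norm below $1/2$ by some word. By compactness, finitely many words suffice, and extending a word preserves the inequality. So for all large $N$, each $z$ has a word of length $N$ with $|A_wz|\le|z|/2$.

On a summand of type (U), use $|z|=\|z\|$. By compactness there is $N_0$ such that each nonzero vector has its norm at least doubled by some word of length at most $N_0$. Concatenate such words until the length first reaches or exceeds $N$, and truncate to length $N$. The resulting word amplifies by at least $2^{N/N_0}C^{-N_0}$, where $C=\max\{1,\max_i\|A_i\|\}$. This is at least $2$ for large $N$.

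Fix an $N$ that works for all summands, and then $q\geq1$ with $\pi_*^N2^q\ge2$. Writing $z^{(j)}$ for the components of $z$, define
$$\Phi(z)=\sum_{j\text{ of type (U)}}|z^{(j)}|^q-\sum_{j\text{ of type (S)}}|z^{(j)}|^q.$$
Averaging over words of length $N$ multiplies each term of the first sum by at least $2$. It multiplies each term of the second by at most $1-\pi_*^N/2$. So for some $c>0$, inequality (5) holds with $2c$ in place of $c$ when all $K_{w,j}=K$.

Uniform continuity gives (5) for unit vectors $z$ and all $K_{w,j}$ near $K$. Homogeneity gives it for all $z$. ∎

### A.3 Adaptive step sizes

**Lemma A.4.** *Almost surely, if $z_t$ is bounded and $K_t$ tends to a nonresonant positive definite limit, then $z_t\to0$.*

*Proof.* Countably many neighborhoods from Lemma A.3 cover the nonresonant operators. Fix one such $\mathcal O$, with its $K,N,q,c,\Phi$, and fix integers $T,M$. It suffices to work on the event
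$$\mathcal E=\{K_t\in\mathcal O\text{ and }\|z_t\|\le M\text{ for all }t\ge T\}.$$
On the whole probability space, set $K_t'=K_t$ if $K_t\in\mathcal O$, and $K'_t=K$ otherwise. Define $z'_T=z_T$ and $z'_{t+1}=A_{i_t}(K'_t)z'_t$. On $\mathcal E$ we have $z'_t=z_t$ for all $t\geq T$.

Let $Y_j=z'_{T+jN}$. Given $\mathcal F_{T+jN-1}$, the next $N$ operators $K'_t$ are functions of the next $N$ indices. Hence (5) gives
$$\mathbb E[\Phi(Y_{j+1})\mid\mathcal F_{T+jN-1}]\ge\Phi(Y_j)+c\|Y_j\|^q.$$
Let $\nu$ be the first $j$ with $\|Y_j\|>M$. The stopped process $Y_{j\wedge\nu}$ is uniformly bounded, because $z_T$ takes finitely many values and $\mathcal O$ is bounded. Summing the last inequality yields $\mathbb E\sum_{j<\nu}\|Y_j\|^q<\infty$.

On $\mathcal E$ we have $\nu=\infty$, so $Y_j\to0$ almost surely there. The intermediate states have norm at most a constant times $\|Y_j\|$, so $z_t\to0$. ∎

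**Lemma A.5.** *Fix a nonresonant $K$ and a state $z$, and let $S_t=A_{i_t}(K)\cdots A_{i_1}(K)$. Almost surely, if $S_tz\to0$, the convergence is linear.*

*Proof.* Restrict to one summand of Lemma A.2. If the maps agree there, the claim follows from the Jordan form. Otherwise the summand is irreducible, say of dimension $k$. We may assume that, with positive probability, $S_tz$ tends to zero without ever vanishing.

Let $h(y)=\mathbb P(S_ty\to0)$. By Lévy's zero–one law, $h(S_tz)\to1$ almost surely on that event. So for each $\delta>0$ there is $y\ne0$ with $h(y)>1-\delta$. Conditioning on the first indices gives $1-h(A_wy)\le\delta\pi_*^{-|w|}$.

By irreducibility, the vectors $A_wy$ with $|w|<k$ contain a basis. A union bound gives $\mathbb P(\|S_t\|\to0)\ge1-k\delta\pi_*^{-k}$. Since $\delta$ is arbitrary, $\|S_t\|\to0$ almost surely.

Choose $\ell\geq1$ such that $a=\mathbb P(\|S_t\|\le1/2\text{ for all }t\ge\ell)>0$. Call a multiple $s$ of $\ell$ *good* if $\|A_{i_{s+t}}\cdots A_{i_{s+1}}\|\le1/2$ for all $t\ge\ell$. By the ergodic theorem for i.i.d. sequences, the number $J_t$ of good times up to $t-\ell$ satisfies $J_t/t\to a/\ell$ almost surely.

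Cutting the product at these times gives $\|S_t\|\le2^{-J_t}\|S_{s_1}\|$ for large $t$, where $s_1$ is the first good time. ∎

**Proposition A.6.** *Under (V), almost surely $K_t$ tends to a positive definite limit $K_\infty$. If $K_\infty$ is nonresonant, then $D_t$ is eventually constant and $\theta_t$ converges linearly to a minimizer.*

*Proof.* By Lemma A.1 and (1), both $z_t$ and the nondecreasing sequences $\hat v_{t,B}$ are bounded. This gives the limit.

If the limit is nonresonant, Lemma A.4 gives $z_t\to0$. Then $g_t\to0$ and $v_{t,B}\to0$, so each running maximum is attained. Thus $D_t=D_T$ for all $t\ge T$, for some finite $T$.

For each fixed $T$ and each history $(i_1,\dots,i_T)$, the pair $(K_T,z_{T+1})$ is fixed and the later indices are independent with law $\pi$. Apply Lemma A.5 to each of these countably many pairs for which $K_T$ is nonresonant. It follows that $z_t\to0$ linearly. So do $m_t$ and $\theta_{t+1}-\theta_t=-D_tm_t$. Hence $\theta_t$ converges linearly, and its limit is a minimizer because $e_t\to0$. ∎

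## B Proofs of the main results

### Theorem 3.1 (An exact convergence criterion for AdaSGDMax)

*Proof.* With one block, $K_t=\eta_tI$ and $\theta_t-\theta_1\in\mathcal R$. Lemma A.1 therefore gives bounded iterates and $\eta_\infty>0$. Any limiting minimizer is the one nearest to $\theta_1$.

Let $\mathcal R'$ be the orthogonal complement of $\sum_{\lambda>\Lambda}E_\lambda$ in $\mathcal R$. It is invariant under all $H_i$ and contains $e_1$, so it contains every $e_t$ and $m_t$. Restricting the $H_i$ to $\mathcal R'$ leaves the run unchanged.

If $\eta_\infty\Lambda<2(1+b)$, then $2(1+b)/\eta_\infty>\Lambda$, so $\eta_\infty I$ is nonresonant on $\mathcal R'$. Proposition A.6 proves part 2.

Now suppose that $\delta:=\eta_\infty\Lambda-2(1+b)\ge0$. We show that $\delta=0$ and $\inf_t\|e_t\|>0$, which completes parts 1 and 3. Let $u_t$ be the orthogonal projection of $e_t$ onto $E_\Lambda$, so $u_1\ne0$. Put $a_t=\eta_t\Lambda$.

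**Case 1: $b>0$.** Here $g_1\ne0$, so $a_t\ge2(1+b)+\delta$ for all $t$. The projections of $e_t$ and $m_t$ are $x_tu_1$ and $\Lambda p_tu_1$, where
$$x_1=1,\qquad p_0=0,\qquad p_t=bp_{t-1}+x_t,\qquad x_{t+1}=x_t-a_tp_t.$$
The sequence $y_t=(-1)^{t-1}p_t$ satisfies $y_0=0$, $y_1=1$ and
$$y_{t+1}-y_t=b(y_t-y_{t-1})+\big(a_t-2(1+b)\big)y_t.$$
By induction, $y_t$ is nondecreasing and $y_t\ge(1+\delta)^{t-1}$. Therefore $|x_t|=y_t+by_{t-1}\ge(1+\delta)^{t-1}$. Boundedness forces $\delta=0$, and $\|e_t\|\ge\|u_1\|$ for all $t$.

**Case 2: $b=0$.** On $E_\Lambda$, the maps $P_i=H_i/\Lambda$ are orthogonal projections with no common kernel. We have
$$\|u_{t+1}\|^2=\|u_t\|^2+a_t(a_t-2)\|P_{i_t}u_t\|^2.$$
Whenever $P_{i_t}u_t\ne0$, the gradient is nonzero, so $a_t\ge2+\delta$. Thus $\|u_t\|$ is nondecreasing.

By compactness, $\max_i\|P_iu\|\ge c\|u\|$ on $E_\Lambda$ for some $c>0$. The event $\|P_{i_t}u_t\|\ge c\|u_t\|$ has conditional probability at least $\pi_*$ at each step, so it almost surely occurs infinitely often. Each occurrence adds at least $2\delta c^2\|u_1\|^2$ to $\|u_t\|^2$. Boundedness again forces $\delta=0$. ∎

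*Proof of the corollaries.* For $n=1$, the $E_\lambda$ are the eigenspaces of $H_1$. This gives Corollary 3.1.1.

For least squares with rows $x_j$, the Hessian of a batch $J$ is $H_J=|J|^{-1}\sum_{j\in J}x_jx_j^\top$. Suppose that $u\in\mathcal R$ and that $H_Ju$ does not depend on $J$. Exchanging one row of a batch for another shows that $x_j(x_j^\top u)$ does not depend on $j$.

If this common vector were nonzero, all rows would be parallel, contradicting $\operatorname{rank}X\ge2$. So $Xu=0$ and $u=0$. Thus (N) holds, and $\Lambda=0$ when $b>0$.

Let $b=0$, let the batch size be one, and suppose $E_\lambda\ne\{0\}$. Invariance under $x_jx_j^\top$ means that $x_j\in E_\lambda$ or $x_j\perp E_\lambda$. Some nonzero row lies in $E_\lambda$, since $E_\lambda\subseteq\mathcal R$. For each such row, $H_j^2=\lambda H_j$ gives $\|x_j\|^2=\lambda$. These rows form a set of the excluded kind. ∎

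### Theorem 3.2 (Block-wise adaptation and AMSGrad)

*Proof.* If $K$ is resonant, some $\bar u\ne0$ has $G_i\bar u=2(1+b)\bar u$ for all $i$. Then $u=K^{1/2}\bar u$ satisfies $H_iu=2(1+b)K^{-1}u$ for all $i$, which contradicts (N). So no $K$ is resonant, and Proposition A.6 applies.

For least squares, (N) was proved above. To check (V), suppose that $u\in\mathcal R$ and that $(H_Ju)_k=0$ for some coordinate $k$ and all batches $J$. Exchanging rows shows that the numbers $x_{jk}(x_j^\top u)$ are equal for all $j$. They sum to zero over a batch, so they all vanish. Since every $x_{jk}\ne0$, we get $Xu=0$ and $u=0$. ∎

### Theorem 3.3 (Without noise, the exception occurs on an open set)

*Proof.* Write $\beta=\beta_2$. Scaling $e_1$ and $\eta$ by the same factor leaves the step sizes unchanged, so we take $\eta=\sqrt2$.

Consider the iteration without the maximum, in which $\eta_t=2/\sqrt{V_t}$ and $V_t=v_t/(1-\beta^t)$. We find an open set of initial points from which $V_t$ increases strictly to $1$. On this set the iteration coincides with AdaSGDMax.

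Let $X_t$ and $Y_t$ be the squares of the two gradient coordinates, and let $\kappa_t=(1-\beta)/(1-\beta^t)$. Then $V_1=X_1+Y_1$ and
$$X_{t+1}=(1-\eta_t)^2X_t,\qquad Y_{t+1}=(1-\mu\eta_t)^2Y_t,$$
$$V_{t+1}=(1-\kappa_{t+1})V_t+\kappa_{t+1}(X_{t+1}+Y_{t+1}).$$

*Step 1: rescaling.* Put $\gamma=4\mu(1-\mu)$, $F_t=\gamma Y_t/2$, $w_t=1-V_t$ and $u_t=1-X_t-Y_t$. Define
$$p_t=\frac{w_t-u_t}{\gamma F_t},\qquad q_t=\frac{w_t-F_t}{\gamma F_t},\qquad s_t=\frac{w_t-u_{t+1}}{\gamma F_t},\qquad\xi_t=(p_t,q_t)^\top.$$
The recursion for $V_t$ becomes
$$w_{t+1}=w_t-\kappa_{t+1}\gamma F_ts_t.\tag{6}$$

Suppose that $\|\xi_t\|\le L$ and $0<Y_t\le\gamma^2$, where $L$ is fixed and $\gamma$ is small. The implied constants in this step depend only on $L$. We have $w_t,u_t=O(F_t)$, $F_t\le\gamma^3$, $X_t=1+O(\gamma^2)$ and $\eta_t=2+w_t+O(w_t^2)$. Therefore
$$X_{t+1}-X_t=2w_t+O(\gamma^2F_t),\qquad Y_{t+1}=\big(1-\gamma+O(\gamma F_t)\big)Y_t.\tag{7}$$
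It follows that $u_{t+1}=u_t-2(w_t-F_t)+O(\gamma^2F_t)$ and $F_{t+1}=(1-\gamma+O(\gamma^2))F_t$. Together with (6), this gives
$$s_t=p_t+2q_t+O(\gamma),\qquad\xi_{t+1}=M(\kappa_{t+1})\xi_t+(0,1)^\top+O(\gamma),\tag{8}$$
where
$$M(\kappa)=\begin{pmatrix}1-\kappa&2(1-\kappa)\\-\kappa&1-2\kappa\end{pmatrix}.$$

*Step 2: the limiting recursion is stable.* As $t\to\infty$, $M(\kappa_t)$ tends to $M(1-\beta)$, whose characteristic polynomial is $\chi(\zeta)=\zeta^2-(3\beta-1)\zeta+\beta$. We have $\chi(1)=2(1-\beta)>0$, $\chi(-1)=4\beta>0$ and $0<\chi(0)<1$. So both roots lie in the open unit disk.

In a suitable norm, the matrices $M(\kappa_t)$ are thus uniform strict contractions for large $t$. Hence there are $C$ and $\rho<1$, depending only on $\beta$, such that
$$\|M(\kappa_t)\cdots M(\kappa_{s+1})\|\le C\rho^{t-s}\qquad(1\le s<t).\tag{9}$$
Let $\bar\xi_t=(\bar p_t,\bar q_t)^\top$ solve the recursion in (8) without its error term, starting from $\bar\xi_1=(0,(1+\beta)/2)^\top$. By (9), this sequence is bounded.

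*Step 3: $\bar p_t+2\bar q_t\ge1/3$ for all $t$.* Put $\xi_t^\circ=(p_t^\circ,q_t^\circ)^\top=(\kappa_t^{-1}-1,\ (1+\beta^t)/2)^\top$. Then $p_t^\circ+2q_t^\circ=1/\kappa_{t+1}$. The difference $\delta_t=\bar\xi_t-\xi_t^\circ$ therefore satisfies
$$\delta_1=0,\qquad\delta_{t+1}=M(\kappa_{t+1})\delta_t+\big(0,\ \tfrac12\beta^t(1-\beta)\big)^\top.$$
For $0<\kappa<1$ and $\xi=(p,q)^\top$, define a norm by
$$|\xi|_\kappa^2=q^2+\frac{\kappa}{2(1-\kappa)}(p+q)^2.$$
Expanding both sides verifies the identity
$$|M(\kappa)\xi|_\kappa^2=|\xi|_\kappa^2-\kappa^2(p+2q)^2.\tag{10}$$
The norm is nondecreasing in $\kappa$, and $\kappa_{t+1}$ decreases from $\kappa_2=1/(1+\beta)$. By (10) and the triangle inequality,
$$|\delta_t|_{\kappa_{t+1}}\le\sqrt{1+\frac1{2\beta}}\ \sum_{j\ge1}\frac{\beta^j(1-\beta)}2=\frac12\sqrt{\beta^2+\beta/2}<\frac23.$$
Identity (10) also gives $\kappa|p+2q|\le|\xi|_\kappa$. Applying this to $\delta_t$ yields $\kappa_{t+1}(\bar p_t+2\bar q_t)\ge1/3$. The claim follows because $\kappa_{t+1}\le1$.

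*Step 4: the open set.* Let $L=1+\sup_t\|\bar\xi_t\|$, and consider the initial points with
$$0<Y_1<\gamma^2,\qquad|q_1-(1+\beta)/2|<\gamma.$$
This set is open. It is nonempty because $q_1$ can be prescribed by choosing $X_1$ near $1$. Also $p_1=0$, since $V_1=X_1+Y_1$.

As long as the hypotheses of Step 1 hold up to time $t$, (8) and (9) give $\|\xi_{t+1}-\bar\xi_{t+1}\|\le C'\gamma$, with $C'$ depending only on $\beta$. Equation (7) gives $0<Y_{t+1}\le(1-\gamma/2)Y_t$. For small $\mu$, those hypotheses therefore hold at all times, by induction.

Step 3 and (8) now give $s_t\ge1/3-O(\gamma)>0$, so $w_t$ is strictly decreasing by (6). Moreover, $w_t=F_t(1+\gamma q_t)$ is positive and tends to zero. Thus $V_t$ increases strictly to $1$, and $\eta_t$ decreases strictly to $2$.

Finally, the first coordinate of the error is multiplied by $1-\eta_t<-1$ at every step, and its square $X_t$ tends to $1$. The iterates approach a two-cycle and do not converge. ∎
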